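# Local Test-Time Adaptation for Optimal Adversarial Robustness: A Sharp Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time defenses fit a model to each input, in the hope that per-input optimization reaches the Bayes-optimal adversarial risk. Against an attacker who anticipates the adaptation, however, optimal robustness is a global problem. We determine how well it can be solved locally. Suppose that the adaptation sees the data distribution within distance $r$ of the test input, and that the attacker has an $\ell_p$ budget $\varepsilon$ in $\mathbb R^d$, where $2\le p\le\infty$. We prove that the optimal worst-case excess adversarial risk is $\Theta(\varepsilon d^{1/2-1/p}/r)$ once $r$ exceeds roughly $\varepsilon\sqrt d$. For Euclidean attacks this rate is dimension-free, and it improves on random partitions by a factor $\sqrt d$. Our method solves adversarial training problems around noisy copies of the input and synchronizes them through a wave equation. At shorter range, a radius of order $\varepsilon d^{1/3}$ already suffices against $\ell_2$ attacks, while against $\ell_\infty$ attacks every rule of radius $o(\varepsilon\sqrt d)$ can be driven to chance level. For deterministic binary classifiers under $\ell_2$ attacks, one scalar chosen at training time saves a factor $\sqrt d$, and no larger starting point improves the rate further.

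## 1 Introduction

The paper *Test-Time Adaptation for Better Adversarial Robustness* (henceforth TTA) argues that optimal robustness should be sought one input at a time. Its adaptive Bayesian estimator minimizes the adversarial risk at the test point, and its algorithm fine-tunes a meta-trained network on that point. The theory in TTA holds the adapted parameters fixed while the attacker maximizes the loss. An attacker who knows the defense attacks the whole map from inputs to predictions, and many adaptive defenses lose their advantage under such attacks (Chen et al., 2021; Croce et al., 2022).

That map is itself a classifier, so it cannot beat the Bayes-optimal adversarial risk. What remains of the proposal is a basic question: *can optimization around the test input reach this risk?* For the natural risk, the label distribution at the input is enough. For the adversarial risk, protecting one example may require giving up a conflicting neighbor, which frees that neighbor's neighbors, and so on. Models adapted to different inputs must settle these chains consistently.

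The standard way to localize such a problem is to cut space into random cells of diameter $r$ and solve each cell separately. This loses $O(\varepsilon\sqrt d/r)$ in every $\ell_p$ norm with $p\geq2$, and the factor $\sqrt d$ is optimal for random partitions (Charikar et al., 1998; Naor, 2024). We show that it is the right answer for $\ell_\infty$ attacks and the wrong one for every fixed $p<\infty$. Our contributions are the following.

1. We prove that the optimal excess risk is $\Theta(\varepsilon d^{1/2-1/p}/r)$ for $r\ge4\varepsilon\sqrt{d\min\{p,2\log 2d\}}$. We need no smoothness, margin or hypothesis class, and the number of labels is arbitrary.

2. We go below the scale $\varepsilon\sqrt d$ for Euclidean attacks, with excess risk $O(\varepsilon d^{1/3}/r)$ at every radius. For $\ell_\infty$ attacks we prove that this is impossible.

3. We identify what meta training can contribute. For deterministic binary prediction under $\ell_2$ attacks, one trained threshold saves a factor $\sqrt d$. Our lower bound holds for a starting point of any fixed size.

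## 2 Related Work

**Test-time Adaptation.** Fitting a model to the neighbors of a query is the local learning of Bottou & Vapnik (1992), and Wu et al. (2020) use it as a defense. Súkeník et al. (2022) and Lyu et al. (2024) certify input-dependent smoothing. Like the latter, we adapt to a noisy copy of the input. These certificates do not compare the defense with the Bayes-optimal one. The factor $d^{1/2-1/p}$ is a known barrier for randomized smoothing (Blum et al., 2020; Yang et al., 2020), whereas our lower bound covers every local rule. Transductive defenses (Montasser et al., 2022) use a test batch, and we use a single input.

**Optimal Adversarial Risk.** The optimal risk is the value of a transport problem, or of a packing program on a conflict hypergraph (Bhagoji et al., 2019; Dai et al., 2023). We use the packing program. Bhattacharjee & Chaudhuri (2020) obtain optimal robustness from nonparametric methods on separated data, and on general data after a global pruning step.

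**Local Computation.** The closest work is that of Feige et al. (2015), who apply local algorithms for vertex cover to robust inference with boundedly many corruptions per input. Kuhn et al. (2016) bound the locality of packing and covering programs in terms of the size and degree of the graph. Both are unbounded in our setting, where the best previous guarantee we know is the consequence of random partitions stated above. Our lower bound for deterministic rules adapts the recut argument of Göös & Suomela (2014).

Our upper bounds combine three known ideas. These are finite propagation speed (Cheeger et al., 1982), the trade-off between communication distance and spectral gap in distributed optimization (Scaman et al., 2018), and polynomials that cancel a few values and damp the rest (Kahn et al., 1996). The new step is to apply them to the Gaussian space of noisy copies of each example.

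## 3 Theory of Local Test-Time Adaptation

We write $\|\cdot\|$ for the $\ell_p$ norm with $2\le p\le\infty$, $U(z,r)$ for its closed balls, and $|\cdot|$ for the Euclidean norm. The labels are $\{0,\dots,k-1\}$ with $k\ge2$. A distribution $P$ has finitely many atoms $(x_i,y_i)$ with weights $w_i$. It may be a population of digital images or an empirical distribution, and no bound depends on the number of atoms. The constants $c,C>0$ are universal.

**Definition 3.1** (Adversarial Risk). *A classifier $F$ maps each $z\in\mathbb R^d$ to a distribution $(F_y(z))_y$ on labels. We define*

$$R(F;P)=\sum_i w_i\sup_{z\in U(x_i,\varepsilon)}\bigl(1-F_{y_i}(z)\bigr),\qquad R^*(P)=\inf_F R(F;P).$$

**Remark.** Here $F(z)$ is the prediction *after* adapting to $z$. The attacker knows the whole procedure except the random draw made at prediction time. Theorem 3.3 removes this exception for two labels.

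**Definition 3.2** (Local Rule). *An $r$-local rule assigns a classifier $F_P$ to every $P$, in such a way that $F_P(z)=F_{P'}(z)$ whenever $P$ and $P'$ have the same atoms and weights in $U(z,r)$. A rule with a $B$-bit starting point is a list of $2^B$ local rules, from which the best is selected with full knowledge of $P$.*

**Remark.** The local computation is unrestricted. The $B$ bits model training, and may hold the weights of a meta-trained network.

**Definition 3.3** (Price of Locality). *With the infimum taken over $r$-local rules with a $B$-bit starting point, let*

$$\mathcal E_p^B(r)=\inf\ \sup_P\ \bigl[R(F_P;P)-R^*(P)\bigr],\qquad \mathcal E_p(r)=\mathcal E_p^0(r).$$

Our main theorem determines this quantity. Put $\bar p=\min\{p,2\log(2d)\}$.

**Theorem 3.1** (Sharp Law). *For all $d\geq1$, $k\geq2$, $B\geq0$ and $r\ge4\varepsilon\sqrt{\bar p\,d}$,*

$$c\,\frac{\varepsilon\,d^{1/2-1/p}}{r}\ \le\ \mathcal E_p^B(r)\ \le\ \mathcal E_p(r)\ \le\ C\,\frac{\varepsilon\,d^{1/2-1/p}}{r}.$$

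*Moreover, $\mathcal E_p^B(r)\ge c\min\{1,\varepsilon d^{1/2-1/p}/r\}$ and $\mathcal E_\infty(r)\le\pi\varepsilon\sqrt d/r$ for every $r>0$.*

**Remarks.** For $\ell_\infty$ attacks the order is determined at every radius. For $\ell_2$ attacks and $r\ge6\varepsilon\sqrt d$, **the price of locality is $\Theta(\varepsilon/r)$, the same as in dimension one.** At $r=6\varepsilon\sqrt d$ the excess risk is already $O(d^{-1/2})$, where random partitions guarantee only a constant.

The next theorem treats shorter distances.

**Theorem 3.2** (Short Range).

*(a) For every $r>0$, we have $\mathcal E_p(r)\le C\bar p^{1/3}\,\varepsilon d^{1/2-1/(3p)}/r$. In particular, $\mathcal E_2(r)\le C\varepsilon d^{1/3}/r$.*

*(b) Let $d\to\infty$ and $r=o(\varepsilon d^{1/2-1/p})$, and let $B=B(d)$ be arbitrary. Every $r$-local rule with a $B$-bit starting point has risk at least $1/2-o(1)$ on some binary distribution with deterministic labels and $R^*=o(1)$.*

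**Remarks.** At $r=\varepsilon d^{0.4}$, local adaptation is asymptotically optimal on every distribution under $\ell_2$ attacks. Under $\ell_\infty$ attacks it can be no better than guessing. These are the two norms used in TTA, for its theory and its experiments respectively.

**Theorem 3.3** (Meta Training). *Let $p=k=2$, and consider rules whose predictions are deterministic.*

*(a) Every such $r$-local rule with $B=0$ has excess risk at least $c\min\{1,\varepsilon\sqrt d/r\}$ on some $P$.*

*(b) For $r\ge6\varepsilon\sqrt d$, some such rule with $B=\lceil\log_2(r/\varepsilon)\rceil$ has excess risk at most $C\varepsilon/r$ on every $P$.*

**Remark.** The bits in (b) store one decision threshold. By Theorem 3.1, more bits cannot improve the order.

## 4 Methodology

Set $A=d^{1/2-1/p}$ and $M=\sqrt{\bar p}\,d^{1/p}\geq1$. For a standard Gaussian vector $g$, the usual moment and concentration bounds give

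$$\|v\|\le|v|\le A\|v\|,\qquad \Pr(\|g\|>M+t)\le e^{-t^2/2}\quad(t\geq0).\tag{1}$$

The method uses no other property of the norm.

### 4.1 Local Adversarial Training

Let $\mathcal K$ be the polytope of vectors $a$, with one entry $a_i\in[0,1]$ per atom, such that

$$\sum_y\ \max\{a_i:\ y_i=y,\ \|x_i-z\|\le\varepsilon\}\le1\quad\text{for all }z.\tag{2}$$

An empty maximum is zero. For $a\in\mathcal K$, let the classifier $h_a$ give each label its maximum in (2), plus an equal share of the remaining probability. It predicts $y_i$ with probability at least $a_i$ throughout $U(x_i,\varepsilon)$. Conversely, the worst-case accuracies of any classifier satisfy (2). Hence some $a^*\in\mathcal K$ has $\sum_iw_ia_i^*=1-R^*$.

Fix a noise level $\sigma$ and a radius $\rho$. Let $\gamma_z=\mathcal N(z,\sigma^2I)$, which also denotes its density, and put $\gamma_i=\gamma_{x_i}$ and $\tau=\Pr(\|\sigma g\|>\rho)$. At each location $u$ we train a model $a(u)$ in

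$$\mathcal K_u=\{a\in\mathcal K:\ a_i=0\text{ whenever }\|x_i-u\|>\rho\}.$$

This set is determined by the atoms in $U(u,\rho)$. Let $\mathcal C$ be the convex set of Borel fields with $a(u)\in\mathcal K_u$ for all $u$. It contains the truncated optimum

$$a_i^\circ(u)=a_i^*\,\mathbf 1\{\|x_i-u\|\le\rho\}.$$

To predict at $z$, we draw $u\sim\gamma_z$ and use $h_{a(u)}(z)$. If $\|u-z\|>\rho$, we output a uniform label instead. The resulting classifier $F_a$ satisfies

$$R(F_a;P)\le1-\sum_iw_i\inf_{z\in U(x_i,\varepsilon)}\mathbb E_{\gamma_z}a_i+\tau.\tag{3}$$

### 4.2 Synchronizing the Local Models

By (3), the attacker gains from steering $u$ toward models that sacrifice example $i$. We therefore want each $a_i(u)$ to be nearly constant in $u$. Comparing it directly with its mean would couple locations at Euclidean distance $\sigma\sqrt d$. The following lemma makes the comparison at distance $O(\sigma)$.

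**Lemma 4.1** (Wave Filter). *For every atom $i$ and integer $N\ge1$, there is a self-adjoint operator $W_i$ on $L^2(\gamma_i)$ such that $W_i1=1$ and*

$$\|W_if-\mathbb E_{\gamma_i}f\|_{L^2(\gamma_i)}\le e^{-N}\|f-\mathbb E_{\gamma_i}f\|_{L^2(\gamma_i)}.$$

*For a suitable Borel version, $(W_if)(u)$ is determined by $x_i$ and the values of $f$ within Euclidean distance $D=9\sigma\sqrt N$ of $u$.*

Take $N=1$ and $Q_i(f)=\langle f,(I-W_i)f\rangle_{L^2(\gamma_i)}$. We minimize

$$J(a)=\sum_iw_i\bigl[1-\mathbb E_{\gamma_i}a_i+\beta Q_i(a_i)\bigr]\tag{4}$$

over $\mathcal C$ by an accelerated projected gradient method (Tseng, 2008).

---

**Algorithm 1** Synchronized Local Adversarial Training

**Input:** test point $z$; number of steps $T$.

1. Set $\sigma=A\varepsilon$, $\rho=\sigma(M+2\sqrt{\log T})$, $\beta=T/2$ and $a^0=v^0=0$.
2. For $t=0,\dots,T-1$, set $\theta_t=2/(t+2)$ and compute at each $u$:
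   - $b=(1-\theta_t)a^t+\theta_tv^t$;
   - $\tilde v_i=v_i^t+\bigl(1-2\beta(I-W_i)b_i\bigr)/(3\beta\theta_t)$ for the atoms in $U(u,\rho)$;
   - $v^{t+1}(u)=\arg\min_{v\in\mathcal K_u}\sum_{x_i\in U(u,\rho)} w_i\gamma_i(u)\,(v_i-\tilde v_i(u))^2$;
   - $a^{t+1}=(1-\theta_t)a^t+\theta_tv^{t+1}$.
3. Return $F_{a^T}(z)$.

---

Each step extends the dependence on the data by only $D$. The prediction therefore has radius $2\rho+TD$, and the large radius $\rho$ is not multiplied by the number of steps.

**Shortening the Range.** For Theorem 3.2(a) we take $\sigma$ much smaller than $A\varepsilon$. The attacker can then reach exponentially rare locations $u$, so controlling the variance is not enough. We start from $a^0=0$, use a filter of large order $N$, and iterate

$$\begin{aligned}\widehat Z_i(u)&=\operatorname{clip}_{[e^{-\beta},1]}\bigl[(W_ie^{-\beta a_i^t})(u)\bigr],\\ a^{t+1}(u)&=\arg\min_{a\in\mathcal K_u}\sum_iw_i\gamma_i(u)\,e^{-\beta a_i}/\widehat Z_i(u).\end{aligned}\tag{5}$$

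Atoms outside $U(u,\rho)$ contribute a constant to this objective.

## 5 Hard Instances

Our main lower bound hides which of two nearby classes is heavier. Let $s=\varepsilon/(2d^{1/p})$ and fix an integer $m\ge1$. A matrix $\omega\in\{0,1\}^{2\times d}$, with rows indexed by $y\in\{0,1\}$, defines a *cluster*. Its atoms of class $y$ are

$$s\,(x+ye_1/2),\qquad x\in\prod_{j=1}^d\{1,\dots,m+\omega_{yj}\}.$$

The two classes fill boxes whose sides differ by at most one layer. These layers determine which class is larger, but a local view meets only a small fraction of them.

We take $H$ groups of $4^d$ sites each, and index the sites of a group by $\upsilon\in\{0,1\}^{2\times d}$. Each group draws an independent uniform matrix $\zeta$ and places a translate of the cluster $\omega=\upsilon\oplus\zeta$ at site $\upsilon$. The sites are fixed and far enough apart that distinct clusters are at distance greater than $r+2\varepsilon$. The distribution $P$ is uniform on all atoms. Every group contains each cluster exactly once, so the weight of an atom reveals nothing.

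**Attack.** The attacker removes the offset $ye_1/2$. In each coordinate with $\omega_{yj}=1$, it independently replaces $x_j$ by $x_j-1$ with probability $(x_j-1)/m$. This maps the uniform law on $\{1,\dots,m+1\}$ to the uniform law on $\{1,\dots,m\}$. The attacked lattice point is thus uniform on $\{1,\dots,m\}^d$ whatever $(y,\omega)$ is. The perturbation has norm at most $2sd^{1/p}=\varepsilon$.

## 6 Conclusion

Optimization around the test input can approach the Bayes-optimal adversarial risk against an attacker who knows the adaptation. We determined its exact rate for $\ell_\infty$ attacks at all radii, and for every $p\ge2$ beyond radius $4\varepsilon\sqrt{\bar pd}$. For finite $p$ we do not determine the rate below that radius, and we do not claim that the exponent $1/3$ is optimal. Our results concern the information that adaptation needs. They assume exact local access to $P$, and they do not give an efficient implementation or a generalization bound.

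## References

Anonymous. Test-time adaptation for better adversarial robustness. Manuscript.

A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

R. Bhattacharjee, K. Chaudhuri. When are non-parametric methods robust? *ICML*, 2020.

A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

L. Bottou, V. Vapnik. Local learning algorithms. *Neural Computation*, 1992.

M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geometry*, 1982.

J. Chen et al. Towards adversarial robustness via transductive learning. arXiv:2106.08387, 2021.

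F. Croce et al. Evaluating the adversarial robustness of adaptive test-time defenses. *ICML*, 2022.

S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. *NeurIPS*, 2023.

U. Feige, Y. Mansour, R. Schapire. Learning and inference in the presence of corrupted inputs. *COLT*, 2015.

M. Göös, J. Suomela. No sublogarithmic-time approximation scheme for bipartite vertex cover. *Distributed Computing*, 2014.

J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.

F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *JACM*, 2016.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, M. Lécuyer. Adaptive randomized smoothing: certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.

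O. Montasser, S. Hanneke, N. Srebro. Transductive robust learning guarantees. *AISTATS*, 2022.

A. Naor. *Extension, Separation and Isomorphic Reverse Isoperimetry*. Memoirs of the EMS, 2024.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

Y.-H. Wu, C.-H. Yuan, S.-H. Wu. Adversarial robustness via runtime masking and cleansing. *ICML*, 2020.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Proofs of Theorems

### A.1 Preliminary: The Wave Filter and Locality

*Proof of Lemma 4.1.* By translation and scaling, assume that $\gamma_i=\gamma$ is standard Gaussian. The operator $L=-\Delta+x\cdot\nabla$ is diagonal in the Hermite basis of $L^2(\gamma)$. Its eigenvalues are $0,1,2,\dots$, and its kernel consists of the constants.

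Say that an operator has *range* $\ell$ if, whenever $f$ vanishes almost everywhere on a Euclidean ball of radius $\ell'>\ell$, its image vanishes almost everywhere on the concentric ball of radius $\ell'-\ell$. Ranges add under composition.

We first show that $\cos(t\sqrt L)$ has range $t$. For a polynomial $f$, let $\phi(t)=L^{-1/2}\sin(t\sqrt L)f$, where the multiplier is $t$ on constants. Then $\phi(0)=0$, $\phi_t=\cos(t\sqrt L)f$ and $\phi_{tt}=-L\phi$. Consequently,

$$\partial_t\bigl[(\phi_t^2+|\nabla\phi|^2)\gamma\bigr]=2\operatorname{div}(\gamma\,\phi_t\nabla\phi).$$

Let $\Omega_t$ be a ball with fixed center, radius $\ell'-t$ and outer normal $\nu$. Then

$$\frac{d}{dt}\int_{\Omega_t}(\phi_t^2+|\nabla\phi|^2)\gamma=\int_{\partial\Omega_t}\bigl(2\phi_t\,\partial_\nu\phi-\phi_t^2-|\nabla\phi|^2\bigr)\gamma\le0.$$

Thus $\int_{\Omega_t}(\cos(t\sqrt L)f)^2\gamma\le\int_{\Omega_0}f^2\gamma$. This extends to $L^2(\gamma)$ by density and proves the claim. It follows that $\operatorname{sinc}(\ell\sqrt L)=\ell^{-1}\int_0^\ell\cos(t\sqrt L)\,dt$ has range $\ell$, where $\operatorname{sinc}\xi=(\sin\xi)/\xi$.

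Define $W_i=\mu(\sqrt L)$, where

$$\mu(\xi)=\operatorname{sinc}\Bigl(\frac{e\,\xi}{\sqrt N}\Bigr)^{2N}\ \prod_{j=1}^N\frac{\cos(\pi\xi/\sqrt N)-\cos(\pi\sqrt{j/N})}{1-\cos(\pi\sqrt{j/N})}.$$

Its range is $(2e+\pi)\sqrt N<9\sqrt N$. We have $\mu(0)=1$, and $\mu(\sqrt n)=0$ for $1\le n\le N$. Since $1-\cos(\pi\sqrt{j/N})\ge2j/N$, the product is at most $N^N/N!\le e^N$ in absolute value. For $\xi\geq\sqrt N$ the first factor is at most $e^{-2N}$. Hence $|\mu(\sqrt n)|\le e^{-N}$ for all $n\ge1$, which gives the norm bound.

Finally, define $(W_if)(u)$ as the limit of its averages over balls shrinking to $u$, and as zero if no finite limit exists. By Lebesgue differentiation this is a Borel version. By the range bound it is determined by $f$ within distance $9\sqrt N$ of $u$. $\square$

**Lemma A.1.** *After $T$ steps of Algorithm 1 or of (5), the rule $P\mapsto F_{a^T}$ is $(2\rho+TD)$-local.*

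*Proof.* Each minimization is strictly convex in the free coordinates of $\mathcal K_u$. Its solution is unique, and it is continuous in the coefficients for each of the finitely many possible sets of free coordinates. The iterates are therefore well defined and Borel.

We claim that the step-$t$ iterates at $u$ are determined by $P$ on $U(u,\rho+tD)$. This is clear for $t=0$. An update at $u$ uses only the atoms in $U(u,\rho)$ and the previous iterates at points $u'$ with $\|u'-u\|\le|u'-u|\le D$. The claim follows by induction. The prediction at $z$ uses only locations $u\in U(z,\rho)$. $\square$

### A.2 Proof of Theorem 3.1

*Proof of the upper bound.* We analyze Algorithm 1. Lemma 4.1 with $N=1$ gives

$$\tfrac12\operatorname{Var}_{\gamma_i}f\le Q_i(f)\le\tfrac32\operatorname{Var}_{\gamma_i}f.$$

For $z\in U(x_i,\varepsilon)$, (1) gives $|z-x_i|\le\sigma$, and so $\chi^2(\gamma_z\|\gamma_i)\le e-1<2$. By Cauchy–Schwarz,

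$$|\mathbb E_{\gamma_z}a_i-\mathbb E_{\gamma_i}a_i|\le2\sqrt{Q_i(a_i)}\le\beta Q_i(a_i)+1/\beta.$$

Together with (3), this shows that

$$R(F_a;P)\le J(a)+1/\beta+\tau\qquad(a\in\mathcal C).\tag{6}$$

The truncated optimum has $\mathbb E_{\gamma_i}a_i^\circ\ge a_i^*-\tau$ and variance at most $\tau$. Therefore

$$J(a^\circ)\le R^*+\tau+\tfrac32\beta\tau.\tag{7}$$

Give fields the Hilbert norm $\|a\|_{\mathcal H}^2=\sum_iw_i\mathbb E_{\gamma_i}a_i^2$. The function $J$ is convex, and its gradient $\bigl(-1+2\beta(I-W_i)a_i\bigr)_i$ is $3\beta$-Lipschitz. Projection onto $\mathcal C$ acts separately at each $u$, with weights $w_i\gamma_i(u)$. Thus $v^{t+1}$ minimizes over $\mathcal C$ the function

$$\Psi(v)=J(b)+\langle\nabla J(b),v-b\rangle_{\mathcal H}+\tfrac32\beta\theta_t\|v-v^t\|_{\mathcal H}^2.$$

Since $a^{t+1}-b=\theta_t(v^{t+1}-v^t)$, smoothness and convexity give $J(a^{t+1})\le(1-\theta_t)J(a^t)+\theta_t\Psi(v^{t+1})$. We compare $\Psi(v^{t+1})$ with $\Psi(a^\circ)$ by strong convexity. With $\Delta_t=J(a^t)-J(a^\circ)$, this yields

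$$\Delta_{t+1}\le(1-\theta_t)\Delta_t+\tfrac32\beta\theta_t^2\bigl(\|a^\circ-v^t\|_{\mathcal H}^2-\|a^\circ-v^{t+1}\|_{\mathcal H}^2\bigr).$$

Multiply by $(t+1)(t+2)$ and sum over $t<T$. The $\Delta_t$ telescope. The differences of squared norms carry the coefficients $6\beta(t+1)/(t+2)$, which increase and are at most $6\beta$. All the squared norms lie in $[0,1]$, so summation by parts gives $T(T+1)\Delta_T\le6\beta$.

Now $\beta=T/2$, and $\tau\le T^{-2}$ by (1). Equations (6) and (7) give

$$R(F_{a^T};P)-R^*\le\frac3T+\frac2T+2\tau+\frac34T\tau\le\frac8T.$$

By Lemma A.1 the radius is at most $A\varepsilon(2M+13T)$.

Let $q=r/(A\varepsilon)$. The hypothesis of the theorem is $q\ge4M$. If $q\geq26$, take $T=\lfloor q/26\rfloor\ge q/52$. The radius is then at most $r$, and the excess risk is at most $416/q$. If $q<26$, this bound is trivial. $\square$

*Proof of the upper bound for $p=\infty$ at every radius.* This is a smooth form of the random partition argument. Let $\rho=r/2$, and put $\psi(u)=\prod_j\rho^{-1/2}\cos(\pi u_j/(2\rho))$ on $[-\rho,\rho]^d$ and $\psi=0$ elsewhere. Then $\psi^2$ is a probability density, and

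$$\operatorname{TV}\bigl(\psi^2(\cdot-v),\psi^2\bigr)\le\|\psi(\cdot-v)-\psi\|_{L^2}\le\|v\cdot\nabla\psi\|_{L^2}=\frac{\pi|v|}{2\rho}.$$

Let $a(u)$ be the maximizer of $\sum_iw_i\psi^2(u-x_i)a_i$ over $\mathcal K_u$ with the least Euclidean norm. Comparing with $a^\circ(u)$ and integrating gives

$$\sum_iw_i\int a_i(u)\,\psi^2(u-x_i)\,du\ge1-R^*.$$

Predict $h_{a(u)}(z)$ with $u\sim\psi^2(\cdot-z)$. This rule is $r$-local. An attack lowers each integral by at most $\pi\varepsilon\sqrt d/r$. $\square$

*Proof of the lower bound.* Draw the distribution $P$ of Section 5, draw an atom from it, and attack that atom. The site is uniform and independent of $(y,\omega)$, and $\Pr(y,\omega)$ is proportional to $\prod_j(m+\omega_{yj})$. Thus $y$ is uniform. Given $y$, the entries of $\omega$ are independent. Those in row $y$ have mean $(1+\kappa)/2$, where $\kappa=1/(2m+1)$, and the others have mean $1/2$.

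Let $V_n$ be the total variation distance between the laws of $n$ columns of $\omega$ under $y=0$ and $y=1$. The optimal error in guessing $y$ from $n$ columns is $(1-V_n)/2$. The Hellinger affinity of one column is

$$\alpha=\tfrac12\bigl(1+\sqrt{1-\kappa^2}\bigr)\in[1-\kappa^2/2,\ 1-\kappa^2/4].$$

The inequalities $1-\alpha^n\le V_n\le\sqrt{1-\alpha^{2n}}$ give

$$1-e^{-n\kappa^2/4}\le V_n\le\kappa\sqrt n.\tag{8}$$

We also need a linear lower bound. With $S=\sum_j(\omega_{0j}-\omega_{1j})$, the likelihood ratio is $\bigl(\frac{1+\kappa}{1-\kappa}\bigr)^S$. Hence $V_d\ge\mathbb E\tanh(\kappa|S|)$. Given $y$, the variable $S$ is a sum of $d$ independent variables that are bounded by $1$ and have variance at least $1/4$. So $\mathbb ES^2\ge d/4$ and $\mathbb ES^4\le C(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $|S|\ge\sqrt d/4$ with probability bounded below. Therefore, for a universal $c_0\in(0,1)$,

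$$V_d\ge c_0\min\{1,\kappa\sqrt d\}.\tag{9}$$

Predicting the larger class around each cluster shows that every realization of $P$ satisfies

$$R^*(P)\le(1-V_d)/2.\tag{10}$$

Now fix a local rule and put $r'=r/s$. Let $\tilde x$ be the attacked lattice point. It is uniform on $\{1,\dots,m\}^d$ and independent of the site and of $(y,\omega)$. An atom with $x_j=m+1$ is in view only if $\tilde x_j\ge m+1-r'$. The view is therefore determined by the site, by $\tilde x$, and by the columns $j$ that satisfy this inequality. The expected number of these columns is at most $dr'/m$. By (8) and Jensen's inequality, the expected error under the attack is at least

$$\tfrac12\bigl(1-\kappa\sqrt{dr'/m}\bigr).\tag{11}$$

For a fixed rule, the error under this attack is an average of $H$ independent variables in $[0,1]$, one for each group. By Hoeffding's lemma, taking the best of $2^B$ rules lowers the expectation in (11) by at most $\sqrt{B\log2/(2H)}$. Since $H$ is arbitrary, some $P$ forces risk at least (11), up to an arbitrarily small loss. With (10),

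$$\mathcal E_p^B(r)\ge\tfrac12\bigl(V_d-\kappa\sqrt{dr'/m}\bigr).$$

Take $m=\lceil4c_0^{-2}\max\{r',\sqrt d\}\rceil$. Then $\kappa\sqrt d\le1$, and by (9) the right side is at least $c_0\kappa\sqrt d/4\ge c\min\{1,\sqrt d/r'\}$. Finally, $\sqrt d/r'=\varepsilon d^{1/2-1/p}/(2r)$. $\square$

### A.3 Proof of Theorem 3.2

*Proof of (a).* Let $q=r/(A\varepsilon)$. We must bound the excess risk by $CM^{2/3}/q$. Theorem 3.1 covers $q\ge4M$, so assume $q<4M$. Put $\delta=C_1M^{2/3}/q$ for a large constant $C_1\ge4$. We may assume $\delta\le1/e$, and we have $\delta\ge M^{-1/3}$. Run (5) with

$$\beta=(M\delta)^{2/3},\quad \sigma=\frac{A\varepsilon}{\sqrt{2\beta\delta}},\quad N=\lceil4\beta\rceil,\quad\rho=\sigma(M+\sqrt{2N}),\quad T=\Bigl\lceil\frac\beta\delta\log\frac1\delta\Bigr\rceil.$$

Note that $\beta\ge\delta^{-4/3}\ge\log(1/\delta)\ge1$ and $\tau\le e^{-N}$. By Lemma A.1 the radius is

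$$2\rho+9\sigma T\sqrt N=O\bigl(A\varepsilon M^{2/3}\delta^{-5/6}\log(1/\delta)\bigr)=O\bigl(A\varepsilon M^{2/3}/\delta\bigr).$$

This is at most $r$ when $C_1$ is large enough.

Define $Z_i(a)=\mathbb E_{\gamma_i}e^{-\beta a_i}$ and $G(a)=-\beta^{-1}\sum_iw_i\log Z_i(a)\in[0,1]$. For $z\in U(x_i,\varepsilon)$ we have $\operatorname{KL}(\gamma_z\|\gamma_i)\le\beta\delta$. The variational formula for relative entropy gives $\mathbb E_{\gamma_z}a_i\ge-\beta^{-1}\log Z_i(a)-\delta$. Also, $Z_i(a^\circ)\le e^{-\beta a_i^*}(1+\tau e^\beta)$ and $\tau e^\beta\le\delta$. With (3), these bounds give

$$R(F_a;P)\le1-G(a)+2\delta,\qquad G(a^\circ)\ge1-R^*-\delta.\tag{12}$$

It remains to bound $\Delta_t=G(a^\circ)-G(a^t)$. Since $Z_i(a^t)\in[e^{-\beta},1]$, clipping does not increase the error of the filter. Lemma 4.1 gives

$$\mathbb E_{\gamma_i}\bigl|1/\widehat Z_i-1/Z_i(a^t)\bigr|\le e^{2\beta-N}\le\delta^2.$$

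Put $S_t(a)=\sum_iw_iZ_i(a)/Z_i(a^t)$. For every $a\in\mathcal C$, the integral over $u$ of the objective in (5) is within $\delta^2$ of $S_t(a)$. The field $a^{t+1}$ minimizes this integral. Using $\log x\le x-1$, we obtain

$$\beta(\Delta_{t+1}-\Delta_t)\le S_t(a^{t+1})-1\le S_t(a)-1+2\delta^2\qquad(a\in\mathcal C).\tag{13}$$

Choose $a=a^t+(\delta/\beta)(a^\circ-a^t)$, and let $\nu_i$ be the probability measure proportional to $e^{-\beta a_i^t}\gamma_i$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\frac{Z_i(a)}{Z_i(a^t)}=\mathbb E_{\nu_i}e^{-\delta(a_i^\circ-a_i^t)}\le1-\delta\,\mathbb E_{\nu_i}(a_i^\circ-a_i^t)+\delta^2.$$

Jensen's inequality gives $\mathbb E_{\nu_i}(a_i^\circ-a_i^t)\ge-\beta^{-1}\log\bigl(Z_i(a^\circ)/Z_i(a^t)\bigr)$. Summing over $i$, we get $S_t(a)\le1-\delta\Delta_t+\delta^2$. Now (13) becomes

$$\Delta_{t+1}\le(1-\delta/\beta)\Delta_t+3\delta^2/\beta.$$

As $\Delta_0\le1$, it follows that $\Delta_T\le e^{-T\delta/\beta}+3\delta\le4\delta$. By (12), the excess risk is at most $7\delta$. $\square$

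*Proof of (b).* In the lower bound of Appendix A.2, put $t=r'/\sqrt d$, which tends to zero, and take $m=\lceil t^{1/4}\sqrt d\rceil$. Then $\kappa\sqrt d\to\infty$, so (8) and (10) give $R^*\to0$. On the other hand, $\kappa\sqrt{dr'/m}\le t^{1/8}/2\to0$. By (11), with $H$ sufficiently large, some realization of $P$ forces risk at least $1/2-o(1)$. The offset $ye_1/2$ makes the labels deterministic. $\square$

### A.4 Proof of Theorem 3.3

*Proof of (a).* Let $\ell=20r/\sqrt d$, and let $\operatorname{vol}$ be normalized volume on $[0,\ell]^d$. We use two facts about this cube.

First, a ball of radius $2r$ has normalized volume at most $(2r\sqrt{2\pi e/d}/\ell)^d<1/2$.

Second, the Gaussian isoperimetric inequality states that the $t$-neighborhood of a set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+t)$, where $\Phi$ is the normal distribution function (Ledoux, 2001). The coordinatewise map $\ell\Phi$ sends Gaussian measure to $\operatorname{vol}$ and is $\ell/\sqrt{2\pi}$-Lipschitz. Hence enlarging a set of volume in $[1/4,3/4]$ by $\varepsilon/2$ adds volume at least $2\lambda$, where $\lambda=c\min\{1,\varepsilon\sqrt d/r\}\le1/2$.

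Divide the cube into $n$ equal subcubes of diameter at most $\min\{r,\varepsilon/2\}$. At each center, choose a preferred label and give it weight $(1+\lambda)/(2n)$. Give the other label weight $(1-\lambda)/(2n)$. Suppose that a deterministic local rule has excess risk below $\lambda/4$ for every choice of preferred labels. Let $\Sigma$ be the union of the subcubes whose centers it labels $1$.

If all centers prefer $1$, then $R^*\le(1-\lambda)/2$, while the rule has risk at least $(1-\lambda)/2+\lambda(1-\operatorname{vol}\Sigma)$. Thus $\operatorname{vol}\Sigma>3/4$. Similarly, $\operatorname{vol}\Sigma<1/4$ if all centers prefer $0$. Pass between these two choices one center at a time. By locality, each change alters $\Sigma$ only inside a ball of radius $2r$. By the first fact, some intermediate choice has $\operatorname{vol}\Sigma\in[1/4,3/4]$.

For this choice, the second fact shows that at least a $2\lambda$ fraction of the centers are labeled $0$ and lie within $\varepsilon$ of a center labeled $1$. Both atoms at such a center can be attacked successfully. Every other center loses at least a $(1-\lambda)/2$ fraction of its mass. The risk is therefore at least $(1-\lambda)/2+\lambda=1/2+\lambda/2$. The better constant classifier has risk at most $1/2$, which is a contradiction. $\square$

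*Proof of (b).* Let $F$ be the classifier of Theorem 3.1, and let $a_i=\inf_{z\in U(x_i,\varepsilon)}F_{y_i}(z)$. For each threshold $t\in\{(j-\frac12)2^{-B}:1\le j\le2^B\}$, the rule $z\mapsto\mathbf 1\{F_1(z)>t\}$ is deterministic and $r$-local. An atom with $y_i=1$ can be attacked only if $t\ge a_i$, and an atom with $y_i=0$ only if $t<1-a_i$. For a uniformly random threshold, each event has probability at most $1-a_i+2^{-B}$. The best threshold therefore has risk at most $R(F;P)+2^{-B}\le R^*+C\varepsilon/r$. $\square$
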